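# Condensation and universal extreme value laws for strongly correlated fitnesses in the block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit distribution of the largest fitness at a given mutational distance in the block model when the block length $\ell$ diverges and the number of blocks $B$ grows at any rate. The distance is a fixed fraction of the sequence length, and the parent distribution has a smooth tail of type $\exp(-f^\delta)$. For $\delta<1$ the fraction must be close enough to $1/2$. The Gumbel law persists while $B^2\ll\ln\ell$. When $B^2$ is of order $\ln\ell$, the fittest sequence can condense on one or two repeated blocks, and an explicit one-parameter family of distributions appears. For $B^2\gg\ln\ell$ there is a single universal law, with Laplace transform $\Gamma(2+s)/\sqrt{1+s}$. If also $\ln B\le\ell^{o(1)}$, the number of different blocks in the fittest sequence saturates at order $\sqrt{\ln\ell}$, while the spacings between the largest fitnesses keep the statistics of independent variables.

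## I. Introduction

The largest of many independent and identically distributed (i.i.d.) random variables has only three possible nondegenerate limit laws: Gumbel, Fréchet and Weibull [1]. Sufficiently weak correlations leave these laws intact [2], and stronger ones can replace them by others [3,4]. For a model with tunable correlations, one would like to know where the i.i.d. law is lost and whether anything universal takes its place.

This question arises in evolution. A large population is led by the fittest sequences at each mutational distance $D$ from its ancestor [5], and related sequences have correlated fitnesses. In the block model of Perelson and Macken [6], a sequence consists of $B$ blocks of length $\ell$. Fitnesses are independent for $B=1$, and the correlation between neighbouring sequences grows with $B$.

Earlier work treats the two ends of this range. Jain, Dasgupta and Das [7] studied exponential block fitnesses. Seetharaman and Jain [8] studied blocks of length two, where the result depends on the parent distribution. Jain [9] considered general parents for a fixed number of long blocks, with either one mutation or two blocks. That paper anticipated new distributions when the number of mutations per block is comparable to $\ell$, and noted that universal laws might not exist under strong correlations. We know of no earlier limit law for this problem in which both $B$ and $\ell$ diverge.

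Here we treat long blocks with any $B=B(\ell)$ and $D$ proportional to the sequence length, for the Gumbel-class parents specified in Sec. II. We show that the Gumbel law is lost at $B\asymp\sqrt{\ln\ell}$, we compute the whole crossover, and we find a universal law beyond it. The mechanism is a competition. Repeating an exceptionally fit block raises the fitness, but using many different blocks provides more ways of carrying exactly $D$ mutations.

Several ingredients come from other subjects. Measuring an integer program by its reduced costs and a congruence is Gomory's idea [10]. Moment methods for random integer programs were developed in [11,12], and Poisson statistics of optimal solutions are known in number partitioning [13]. The concave envelope that governs our third regime is known from Burgers turbulence [14] and Gaussian polytopes [15]. Our contribution is the transition, its limit laws and the proof that the block model obeys them.

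Section II sets out the model and the assumptions. Section III states and proves the results, and ends with power law and bounded parents. Section IV summarises.

## II. Block model with many long blocks

A binary sequence of length $L=B\ell$ is cut into $B$ blocks. Each of the $2^\ell$ block configurations receives an independent fitness with continuous distribution function $q$. The same table is used at every position, and the fitness of a sequence is the average over its blocks. Let $w_1>w_2>\cdots$ be the distinct fitnesses of the sequences with exactly $D$ ones. Almost surely, each $w_k$ determines its sequence up to the order of the blocks.

All limits are taken as $\ell\to\infty$, and "whp" means with probability tending to one. We write $\varphi$ for the standard normal density and $\eta(s)=-s\ln s-(1-s)\ln(1-s)$. Except in Sec. III F we assume the following.

**(A1)** The function $Q(t)=q^{-1}(1-e^{-t})$ is $C^3$ with $Q'>0$ for large $t$, and for some $\delta>0$,
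$$tQ''(t)/Q'(t)\to 1/\delta-1,\qquad t^2Q'''(t)/Q'(t)=O(1).$$

**(A2)** $D/L\to r\in(0,1/2]$ and $r\eta'(r)<\delta\,\eta(r)$.

Assumption (A1) holds for the densities $\delta f^{\delta-1}e^{-f^\delta}$ of [9], where $Q(t)=t^{1/\delta}$, and for normal and gamma parents. The inequality in (A2) is automatic if $\delta\ge1$. Fractions $r>1/2$ follow by exchanging zeros and ones.

Let $\bar d=D/B$ and $S(d)=\ln\binom{\ell}{d}$, extended to real $d$ by the gamma function. The typical best fitness of a block with $d$ ones is $\Phi(d)=Q(S(d))$. Define
$$\sigma=Q'(S(\bar d)),\qquad n^{-2}=-\Phi''(\bar d)/\sigma,\qquad \Lambda=\ln(\sqrt{2\pi}\,n),\qquad \lambda=\ln\Lambda. \tag{1}$$
We shall see that $n\asymp\sqrt\ell$, so $\Lambda\sim\frac12\ln\ell$. The control parameter and the rescaled largest fitness are
$$b_\ell=\frac{B}{\sqrt\Lambda},\qquad X=\frac B\sigma\bigl(w_1-\Phi(\bar d)\bigr)-(B-1)\Lambda. \tag{2}$$

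## III. Distribution of the largest fitness

For $b\in(0,\infty]$ define a random triple $(\nu,\kappa,Z)$ as follows, writing $p=\sqrt\kappa/b$. With probability $e^{-b^2}$ it equals $(0,b^2,0)$. Otherwise $0<\kappa<b^2$ and
$$
\begin{aligned}
\mathbb P(\nu=1,d\kappa,dz)&=p\,(1+z^2/2)\,\varphi(z)\,e^{-\kappa}\,d\kappa\,dz,\\
\mathbb P(\nu=2,d\kappa,dz)&=(1-p)\,\kappa\,\varphi(z)\,e^{-\kappa}\,d\kappa\,dz.
\end{aligned}\tag{3}
$$
Put
$$\Psi_b=-\ln\kappa+2p+\tfrac12(1-p)^2Z^2. \tag{4}$$

**Theorem 1.** *Assume (A1), (A2) and $b_\ell\to b\in[0,\infty]$.*

*(i) If $b=0$, then*
$$X-\ln\frac{\Lambda^{B-1}}{B!\,(B-1)!\,\sqrt B}$$
*converges in law to the standard Gumbel distribution.*

*(ii) If $0<b<\infty$, then $X/B$ converges in law to $\Psi_b$.*

*(iii) If $b=\infty$, with no upper bound on $B$, then $X/B$ converges in law to $\Psi_\infty=-\ln\kappa+Z^2/2$. Here $\kappa$ has density $\kappa e^{-\kappa}$ and $Z$ is an independent standard normal variable, so*
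$$\mathbb E\,e^{-s\Psi_\infty}=\frac{\Gamma(2+s)}{\sqrt{1+s}},\qquad s>-1. \tag{5}$$

None of these laws depends on the parent or on $r$. The law in (ii) has an atom of mass $e^{-b^2}$. The transform (5) is the geometric mean of $\Gamma(1+s)$ and $\Gamma(2+s)$, which belong to the first and second maxima of an i.i.d. Gumbel-class sample.

The variables $\nu$ and $\kappa$ describe the fittest sequence itself. Let $K$ be the number of different block configurations in it. Call a configuration *condensed* if it occurs there more than $\lambda^7$ times, and let $\nu_\ell$ be the number of condensed configurations.

**Theorem 2.** *Assume in addition that $\ln B\le\ell^{o(1)}$.*

*(i) If $b=0$, then $K=B$ whp.*

*(ii) If $b\in(0,\infty]$, then $(X/B,\ \nu_\ell,\ K/\sqrt\Lambda)$ converges in law to $(\Psi_b,\nu,\sqrt\kappa)$. The fraction of the sequence filled by each condensed configuration is bounded away from zero in probability. The other blocks number $(1+o(1))K$ whp.*

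*(iii) For every $b\in[0,\infty]$, the variables $(kB/\sigma)(w_k-w_{k+1})$, $k\ge1$, converge in finite-dimensional distributions to independent exponential variables of mean one.*

### A. Reduction to a Poisson process

Give a configuration with $d$ ones and fitness $f$ the *position* and *height*
$$u=\frac{d-\bar d}{n},\qquad \hat x=\frac{f-\Phi(\bar d)-\Phi'(\bar d)(d-\bar d)}{\sigma}-\Lambda.$$
A sequence has $D$ ones exactly when its positions sum to zero. Hence
$$X=\Lambda+\max\Bigl\{\sum_{i=1}^B\hat x_i:\ \sum_{i=1}^Bu_i=0\Bigr\}, \tag{6}$$
where repetitions are allowed.

Let $\Pi_\ell$ be the Poisson process on $n^{-1}(\mathbb Z-\bar d)\times\mathbb R$ with intensity $n^{-1}\varphi(u)e^{-x}dx$ at the site $u$. Let $\Omega=\{|u|\le\Lambda,\ x\ge-\Lambda^{3/2}\}$.

**Lemma 1.** *We have $n\asymp\sqrt\ell$, and there is a coupling in which the following holds whp. The points of $\Pi_\ell\cap\Omega$ are matched with distinct configurations having the same position and $|\hat x-x|\le C\Lambda^3/n$. Every unmatched point or configuration has height at most $-\frac12\Lambda^{1/2}\max(\Lambda,|u|)$.*

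*Proof.* Put $\psi=\eta^{1/\delta}$. We first show that $\psi''(r)<0$ and that the tangent at $r$ lies strictly above $\psi$ elsewhere on $[0,1]$. For $\delta\ge1$ this follows from $\psi''<0$.

For $\delta<1$, let $\epsilon(s)=s\eta'(s)/\eta(s)$. It decreases from $1$ to $0$ on $(0,1/2]$, because
$$\frac1{1-\epsilon(s)}=1-s+\frac{s\ln s}{\ln(1-s)}$$
is decreasing. Thus $\psi(s)/s$ is largest at the point $r_c$ where $\epsilon=\delta$, and $\psi''(r_c)\le0$. On $(0,1/2]$, $\psi''$ has the sign of the decreasing function $(1/\delta-1)(1-s)\eta'\epsilon-1$. So $\psi''<0$ on $(r_c,1-r_c)$, and $\psi$ equals its concave envelope there. Assumption (A2) says that $r>r_c$, which proves the claim.

By (A1), $Q$ is regularly varying with index $1/\delta$ and $Q(t)\sim\delta tQ'(t)$. Stirling's formula then shows that $\Phi(\ell s)/Q(\ell)\to\psi(s)$ with two derivatives, locally uniformly on $(0,1)$. Also $\Phi'''=O(\sigma\ell^{-2})$ on this range. In particular $n\asymp\sqrt\ell$.

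Write each fitness as $Q(t)$ with $t$ standard exponential, and set
$$x=t-S(d)-u^2/2-\Lambda.$$
In $\Omega$ the pairs $(u,x)$ have exactly the intensity of $\Pi_\ell$. Their number at each site is binomial with success probability at most $e^{-c\ell}$. They can therefore be coupled to coincide with $\Pi_\ell\cap\Omega$ whp.

A union bound gives $t\le S(d)+2\ln\ell$ for all configurations whp. Taylor's formula gives $\hat x=x+O(\Lambda^3/n)$ when $|u|\le\Lambda$ and $|t-S(d)|\le\Lambda^2$. Since $Q$ is increasing, this proves both assertions for $|u|\le\Lambda$.

Now let $|u|>\Lambda$. If $|d-\bar d|\le\varepsilon\ell$ with $\varepsilon$ small and fixed, then $\hat x\le-u^2/4+4\ln\ell$. Otherwise the strict tangent inequality gives $\hat x\le-c\ell$. In both cases $\hat x\le-c'u^2$. Finally, the expected number of points of $\Pi_\ell$ with $|u|>\Lambda$ and $x>-u^2/4$ tends to zero. ∎

### B. Sets of blocks with a prescribed number of mutations

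Given a line $x=h+au$, define the *cost* of a point as $y=h+au-x$, and put
$$\kappa=e^{-h+a^2/2}.$$
In the coordinates $(u,y)$ the intensity of $\Pi_\ell$ is
$$\rho=n^{-1}\varphi(u+a)\cdot\kappa e^y\,dy. \tag{7}$$
Positions and costs are thus independent. For $B$ points of total position zero,
$$\sum x_i=Bh-\sum y_i. \tag{8}$$

By Poisson summation, a normal density with variance in $[1/2,1]$ has lattice sum $n(1+O(e^{-n^2}))$, whatever its mean. This error is negligible in all that follows. Induction on $j$ shows that the $j$-fold convolution of $n^{-1}\varphi(u+a)$, at any possible total position $t$, is
$$\pi_j(t)=(1+o(1))\,e^{-\Lambda}j^{-1/2}e^{-z^2/2},\qquad z=\frac{t+aj}{\sqrt j}, \tag{9}$$
uniformly for $j\le\Lambda$.

Restrict attention to points with $y>y_0\ge0$. The expected number of $j$-element sets with total position $t$ and total cost at most $E$ is $V_j(E)\pi_j(t)$. With $T=E-jy_0>0$,
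$$V_j(E)=\frac{\kappa^je^{jy_0}}{j!}\int_0^T\frac{e^vv^{j-1}}{(j-1)!}\,dv\le\frac{\kappa^jT^{j-1}e^E}{j!\,(j-1)!}. \tag{10}$$
The two sides are asymptotically equal if $j/T\to0$. For $T\le0$ we have $V_j=0$.

When $j/T\to0$, (9) and (10) give, for $1\le k<j$, $Y\ge ky_0$ and any $t'$,
$$V_{j-k}(E-Y)\,\pi_{j-k}(t')\le G\,\vartheta^ke^{-Y}\,V_j(E)\,\pi_j(t),\qquad G=2e^{z^2/2},\quad\vartheta=\frac{2j^2}{\kappa T}. \tag{11}$$
Here we used $j/(j-k)\le k+1$.

**Lemma 2.** *Take finitely many triples $(j,t,E)$ with distinct pairs $(j,t)$, $1\le j\le\Lambda$, and $j/T\to0$ uniformly. Let $N$ count the sets that satisfy one of these specifications, and let $\mu=\mathbb EN$. Let $G$ and $\vartheta$ be the largest values in (11), and suppose $\vartheta e^{-y_0}\le1$. Then*
$$\Delta:=\operatorname{Var}N-\mu\le\mu^2\Bigl[G^2\bigl(\exp(2\kappa\vartheta^2e^{-y_0})-1\bigr)+2G\vartheta e^{-y_0}\Bigr]. \tag{12}$$
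*The count of any subfamily of these sets is within total variation distance $\Delta$ of a Poisson variable with the same mean.*

*Proof.* Let $I(A)$ indicate that the set $A$ is counted. Let $g(A)$ be the expected number of nonempty sets of Poisson points that complete $A$ to a counted set. Classifying pairs of sets by their intersection, the Mecke formula [16] gives
$$\Delta=\sum_{k\ge1}\frac1{k!}\int(g^2+2gI)\,d\rho^k.$$
By (11), $g(A)\le\mu G\vartheta^ke^{-Y}$ if $A$ has $k$ points and total cost $Y$. Since $\int_{y>y_0}e^{-2y}d\rho\le2\kappa e^{-y_0}$, this proves (12). Passing to a subfamily decreases $g$ and $I$, and hence $\Delta$.

For the last assertion we use the Stein–Chen bound
$$d_{TV}(N,\mathrm{Poisson}(\mu))\le\min(1,\mu)\,\mathbb E|N^*-N-1|,$$
valid whenever $N^*$ has the size-biased law of $N$ [17]. As in [18], we obtain $N^*$ by adding to the process one counted set drawn from its normalised intensity. Then $N^*\ge N+1$ and $\mathbb E(N^*-N-1)=\Delta/\mu$. ∎

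We combine this with Kallenberg's criterion [2, Appendix]. Point processes converge to a Poisson process with diffuse intensity if their mean counts and void probabilities converge on finite unions of intervals.

### C. Few blocks

Suppose $b_\ell\to0$. Take the horizontal line with $\kappa=b_\ell$, so that $h=\ln(1/b_\ell)$. Whp no point lies above it.

Let $c_\ell$ be the logarithm subtracted in Theorem 1(i). By (6) and (8), the level $X=c_\ell+v$ corresponds to the total cost
$$E=Bh+\Lambda-c_\ell-v.$$
Stirling's formula gives $c_\ell=O(Bh)$. Thus $E=\Lambda+O(Bh)$, and $(E/\Lambda)^{B-1}\to1$ because $b_\ell^2h\to0$.

Apply Lemma 2 with $y_0=0$ and the single triple $(B,0,E)$. Equations (9) and (10) give $\mu\to e^{-v}$, while $G=2$ and $\vartheta\sim2b_\ell\to0$. So the values of $v$ attained by sets of $B$ distinct points converge to a Poisson process of intensity $e^{-v}dv$.

It remains to exclude repetitions among multisets of cost at most $E$.

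*Case a. Some point is not repeated.* Sum (11) over the repeated points and their multiplicities $m\ge2$. The expected number of such multisets is at most
$$G\mu\Bigl[\exp\Bigl(2\kappa\sum_{m\ge2}\frac{\vartheta^m}{m-1}\Bigr)-1\Bigr]\to0.$$

*Case b. Every point is repeated.* The distinct points then cost at most $E/2$ in total. There are at most $2^B$ choices of multiplicities, and the constraint determines one position from the others. By (10) the expected number is at most $2^Be^{E/2+O(\sqrt\Lambda)}e^{-\Lambda}\to0$.

By Lemma 1, matched multisets have total heights that differ by $o(1)$. A multiset with an unmatched member has total height below $-2\Lambda$ and plays no part. This proves Theorems 1(i) and 2(i). It also proves Theorem 2(iii) for $b=0$, since the spacings of a Poisson process of intensity $e^{-v}dv$ are independent and exponential with rates $1,2,\dots$.

### D. The optimal line

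From now on $b>0$. Summed over $j$, the counts (10) are roughly $\exp(E+2\sqrt{\kappa E})$, and meeting the mutation constraint has probability roughly $e^{-\Lambda}$. This suggests a least cost of $\Lambda-2\sqrt{\kappa\Lambda}$. In view of (8), we are led to the problem
$$\text{minimise }\ h+\frac2b\sqrt\kappa\ \text{ over the lines with no point above them.} \tag{13}$$
For finite $b$ the objective is strictly convex in $(h,a)$ and tends to infinity at infinity, so the minimiser is unique.

The points on the optimal line will be called *contacts*. With $p=\sqrt\kappa/b$, a feasible line is optimal exactly when its contacts carry multipliers $p_i\ge0$ such that
$$p+\sum_ip_i=1,\qquad -ap+\sum_ip_iu_i=0. \tag{14}$$

**Lemma 3.** *Let $\Pi$ be the Poisson process on $\mathbb R^2$ with intensity $\varphi(u)e^{-x}du\,dx$, and let $b\in(0,\infty]$. Almost surely (13) has a unique solution, with $\nu\le2$ contacts whose multipliers are positive. The triple $(\nu,\kappa,Z)$, where $Z=a/(1-p)$ if $\nu>0$, has the law (3). The minimum is $\Psi_b$.*

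*For $\Pi_\ell$ with parameter $b_\ell$, the optimal line, contacts and multipliers converge jointly in law to those of $\Pi$. Given its contacts, the rest of $\Pi_\ell$ is Poisson with intensity (7) on $y>0$.*

*Proof.* A given line has no point of $\Pi$ above it with probability $e^{-\kappa}$. On the line the intensity is $\kappa\varphi(u+a)$. We compute the probabilities of the nondegenerate solutions of (14) by the Mecke formula. Put $\omega=p/(1-p)$ and $z=a(1+\omega)$.

(i) With no contact, (14) requires $a=0$ and $\kappa=b^2$. This has probability $e^{-b^2}$.

(ii) With one contact, (14) requires $\kappa<b^2$ and puts the contact at $u=a\omega$, $x=h+au$. Since $d\omega=\omega(1+\omega)(a\,da-dh)/2$, the Jacobian of $(h,a)\mapsto(u,x)$ has modulus $\omega(1+z^2/2)$. Also $u+a=z$ and $dh\,da=(1-p)\,d\kappa\,dz/\kappa$. This gives the first line of (3).

(iii) With two contacts, put $v_i=u_i+a$. Then (14) requires $\kappa<b^2$ and $v_1<z<v_2$. The Jacobian of $(h,a)\mapsto(x_1,x_2)$ is $v_2-v_1$, and
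$$\iint_{v_1<z<v_2}(v_2-v_1)\,\varphi(v_1)\varphi(v_2)\,dv_1dv_2=\varphi(z).$$
This gives the second line of (3).

In each case the line is the unique minimiser, also when $b=\infty$. The events are therefore disjoint, and their total probability is
$$e^{-b^2}+\int_0^{b^2}\Bigl(\frac{3\sqrt\kappa}{2b}+\kappa-\frac{\kappa^{3/2}}b\Bigr)e^{-\kappa}\,d\kappa=1.$$
Since $h=-\ln\kappa+a^2/2$, the minimum is (4).

We can obtain $\Pi_\ell$ from $\Pi$ by rounding $u$ to the lattice while keeping $x+u^2/2$ fixed. The optimal lines stay bounded, because there are points on both sides of $u=0$. Only finitely many points can touch a bounded family of lines. So the minimisers converge almost surely, by uniqueness. For large $\ell$ no further contact appears. None is lost either, since the limiting multipliers are unique and positive.

Finally, the optimal line of $\Pi_\ell$ is determined by its contacts, as the solution of (13) for those points alone. The only condition on the other points is that they lie strictly below it. The Mecke formula gives the last assertion. ∎

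### E. Many blocks

Use the optimal line of $\Pi_\ell$ to define costs, and condition on its contacts. By Lemma 3, at the price of an arbitrarily small probability, we may fix a constant $R$ and assume the following:

- there are at most two contacts, and $|h|,|a|\le R$;
- $1/R\le|u_i|\le R$ and $p_i\ge1/R$ for each contact;
- $u_2-u_1\ge1/R$ if there are two contacts.

Constants below may depend on $R$. Put
$$J=\sqrt{\kappa\Lambda}=pB.$$
Whp every point other than a contact has cost greater than $1/\lambda$.

A *gas* is a finite multiset of points that are not contacts. It is *admissible* if copies of the contacts complete it to $B$ points of total position zero. The completion is then unique, and it has total height $Bh$ minus the cost of the gas. Let $E_*$ be the least cost of an admissible gas.

We shall use the following consequence of admissibility. Suppose a point of the gas has multiplicity $m$, and fix everything except its position. With at most one contact, only one position is admissible. With two contacts, having $d_1<d_2$ ones, the number of ones must lie in at most $m$ residue classes modulo $d_2-d_1\ge n/R$. In either case
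$$\mathbb P(\text{the position is admissible})\le Cm\,e^{-\Lambda}. \tag{15}$$

**Step 1. A cheap admissible gas exists.** Use $m_i=\lfloor p_iB\rfloor$ copies of each contact. By (14), the gas must then have $j=J+O(1)$ points and total position $t=-aJ+O(1)$.

For $0\le y_0\le\lambda^3$ and $E=\Lambda+O(J)$, equations (9) and (10) with Stirling's formula give
$$\ln\bigl(V_j(E)\pi_j(t)\bigr)=E-\Lambda+2J+O(\lambda+y_0). \tag{16}$$
Take $y_0=\lambda$ and $E=\Lambda-2J+C_1\lambda$ with $C_1$ large. Then $\mu\to\infty$, while $G$ and $\vartheta$ stay bounded. Lemma 2 and Chebyshev's inequality give
$$E_*\le\Lambda-2J+C_1\lambda\quad\text{whp}. \tag{17}$$

**Step 2. Return to the block model.** Adjust the line so that it passes through the configurations matched with the contacts. This changes $h$ and $a$ by $O(\Lambda^3/n)$.

Measured from the adjusted line, those configurations have cost zero. Every other matched configuration has the cost of its Poisson point, up to a factor $1+O(\Lambda^5/n)$. Unmatched points and configurations cost more than $3\Lambda$. Thus gases of cost at most $2\Lambda$ in either model have the same cost in the other, up to $o(1)$. By (6) and (8),
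$$\frac XB=h+\frac{\Lambda-E_*}B+o(1)\quad\text{whp}. \tag{18}$$
In the same range, the differences $(B/\sigma)(w_k-w_{k+1})$ are the differences of successive admissible costs, up to $o(1)$.

If $B\ge\Lambda^2$, the bounds $0\le E_*\le\Lambda$ already prove Theorem 1(iii). For the rest of the proof we may therefore assume $\ln B\le\ell^{o(1)}$.

**Step 3. Whp the empty gas is not admissible.** This is clear with fewer than two contacts. With two, admissibility requires $d_2-d_1$ to divide the nonzero integer $D-Bd_1$.

Fix $d_1$ and $\varepsilon>0$. That integer has at most $\log_2(B\ell)=n^{o(1)}$ prime factors. So at most $n^{1-\varepsilon+o(1)}$ of its divisors below $2Rn$ have a prime factor greater than $n^\varepsilon$. By Dickman's theorem [19], the proportion of integers below $2Rn$ with no prime factor greater than $n^\varepsilon$ has a limit that vanishes as $\varepsilon\to0$.

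Hence only $o(n^2)$ pairs $(d_1,d_2)$ in our range satisfy the divisibility condition. Each pair carries contacts obeying our bounds with probability $O(n^{-2})$, which proves the claim.

**Step 4. All cheap gases are regular.** Call a point *shallow* if $0<y\le\lambda^3$ and *deep* if $y>\lambda^3$. Call a gas *regular* if:

1. it has at most $\lambda^7$ shallow members, counted with multiplicity;
2. no deep point is repeated;
3. the number $j$ of deep points satisfies $|j-J|\le\lambda\sqrt J$;
4. their total position $t$ satisfies $|t+aj|\le\lambda\sqrt j$.

Put $\beta=1+\sqrt{\kappa/\Lambda}$. Let $\mathbb P^*$ be the law of a Poisson process of points with multiplicities $m\ge1$, having intensity $e^{-\beta my}\rho$ on $y>1/\lambda$. Its total mass is at most
$$\frac\kappa{\beta-1}+\kappa\sum_{m\ge2}\frac{e^{-(m-1)/\lambda}}{m-1}+o(1)=J+O(\ln\lambda).$$

Let $\mathcal A$ be any class of gases on $y>1/\lambda$ with cost at most $E$, where $E\le\Lambda$. Bound its indicator by $e^{\beta(E-\mathrm{cost})}1_{\mathcal A}$ and use $(\beta-1)E\le J$. The Mecke formula gives
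$$\mathbb E\,\#\mathcal A\le\lambda^C\,e^{E+2J}\,\mathbb P^*(\mathcal A). \tag{19}$$
In such gases all multiplicities are at most $\lambda\Lambda$. So (15) gives $\mathbb P^*(\mathcal A)\le C\lambda\Lambda e^{-\Lambda}$ for the nonempty admissible ones. Together with Step 3 and (17), this proves
$$E_*=\Lambda-2J+O(\lambda)\quad\text{whp}. \tag{20}$$
Equations (18) and (20) give $X/B=h+2\sqrt\kappa/b_\ell+o(1)$. By Lemma 3, **Theorem 1 is proved.**

Under $\mathbb P^*$, each of conditions 1–3 fails with probability $O(e^{-c\lambda^2})$, for the following reasons.

- The number of shallow points is Poisson with mean $O(\lambda^3)$, so it exceeds $\lambda^4$ with at most this probability. Multiplicities above $\lambda^3$ have total intensity $O(e^{-\lambda^2})$.
- Repeated deep points have total intensity $O(e^{-\lambda^3})$.
- The number of unrepeated deep points is Poisson with mean $J-O(\lambda^3)$.

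These three conditions do not involve positions, so (15) still applies when one of them fails.

If only condition 4 fails, divide the deep points into two halves according to their cost. In one half, $|\sum(u+a)|>\lambda\sqrt j/2$. This has probability $O(e^{-c\lambda^2})$, and we can apply (15) to a point of the other half.

The nonempty admissible gases of cost at most $\Lambda$ that are not regular therefore have $\mathbb P^*$-probability $O(e^{-\Lambda-c'\lambda^2})$. By (19), whp
$$\text{every admissible gas of cost at most }E_1=\Lambda-2J+(C_1+1)\lambda\text{ is regular.} \tag{21}$$
This includes the gas of the fittest sequence, so $K=J+O(\lambda\sqrt J)$.

By a first moment bound, whp all shallow points have $|u|\le\lambda^2$. Comparing the constraints on size and total position with (14), we find that contact $i$ is used $p_iB+O(\lambda\sqrt J)$ times. No other point is used more than $\lambda^7$ times. This proves Theorem 2(ii).

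**Step 5. Spacings.** Condition also on the shallow points. Whp there are at most $e^{2\lambda^3}$ of them. They then form at most $e^{3\lambda^{10}}=e^{o(\Lambda)}$ multisets $U$ of size at most $\lambda^7$.

Call $(U,j,t)$ a *sector* if $j$ and $t$ obey conditions 3 and 4, and adding $j$ deep points of total position $t$ to $U$ gives an admissible gas. For given $U$ and $j$, the admissible values of $t$ are at least $1/R$ apart. So there are $e^{o(\Lambda)}$ sectors.

Whp different sectors have different pairs $(j,t)$. Indeed, two different multisets with the same pair would give a nontrivial linear equation or congruence for the shallow points, with coefficients at most $\lambda^7$. As in (15), each such relation has probability at most $C\lambda^7e^{-\Lambda}$, and a union bound applies.

Take $y_0=\lambda^3$. The conditional mean number of regular admissible gases of cost at most $E$ is
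$$\mu(E)=\sum_{(U,j,t)}V_j\bigl(E-\mathrm{cost}(U)\bigr)\,\pi_j(t).$$
By (9) and (10), $\mu(0.9\Lambda)\to0$. By (16), $\mu(\Lambda)\to\infty$. Choose $E_0$ between these two costs with $\mu(E_0)=1$.

In every sector $j=O(\sqrt\Lambda)$ and $T\asymp\Lambda$, so (10) gives $\mu(E_0+v)\to e^v$ for each fixed $v$. Lemma 2 applies with $G\le2e^{\lambda^2/2}$ and $\vartheta=O(1)$. It gives $\Delta=O(e^{\lambda^2-\lambda^3})\to0$.

The costs of regular admissible gases, less $E_0$, therefore converge to a Poisson process of intensity $e^vdv$. By (17) and (21), the least of these costs is at most $E_1-\lambda$ whp. So any fixed number of the lowest ones lie below $E_1$, and they are the lowest among all admissible gases. Step 2 now gives Theorem 2(iii). ∎

Some restriction on $B$ is needed in Theorem 2. If $B$ and $D$ are both multiples of $\ell!$, the empty gas is admissible whp, and then $K=2$.

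### F. Power law and bounded parents

For comparison we treat the other two classes, away from $r=1/2$. Here the rate at which $B$ diverges does not matter. Below, $E_k$ for $k\in\mathbb Z$ are independent standard exponential variables.

**Proposition 3.** *Let $B\to\infty$, $D/L\to r\in(0,1/2)$ and $\gamma>0$.*

*(i) If fitnesses are nonnegative and $1-q(f)\sim f^{-\gamma}$, then $2^{-\ell/\gamma}w_1$ converges in law to the Fréchet variable $2rE_0^{-1/\gamma}$.*

*(ii) Let $q(f)=1-(1-f)^\gamma$ on $[0,1]$. Put $d_0=\lfloor\bar d\rfloor$ and suppose $\bar d-d_0\to\theta$. Then $\binom{\ell}{d_0}^{1/\gamma}(1-w_1)$ converges in law to the value at $\theta$ of the greatest convex minorant of*
$$Y_k=\bigl[(r/(1-r))^kE_k\bigr]^{1/\gamma},\qquad k\in\mathbb Z.$$

*Proof.* (i) The fittest configuration has $d^*=(1/2+o(1))\ell$ ones whp, and its fitness $f^*$ satisfies $2^{-\ell/\gamma}f^*\to E_0^{-1/\gamma}$ in law. Use it $\lfloor D/d^*\rfloor$ times and put the remaining ones in one further block. This gives $w_1\ge(2r-o(1))f^*$.

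Conversely, configurations with fewer than $(1/2-\varepsilon)\ell$ ones form an exponentially small fraction of all configurations. Their fitnesses are therefore $o(f^*)$ whp. A sequence has at most $D/((1/2-\varepsilon)\ell)$ other blocks, which gives the matching upper bound.

(ii) Let $Y_k^\ell$ be the least value of $\binom\ell{d_0}^{1/\gamma}(1-f)$ among configurations with $d_0+k$ ones. These variables are independent, and we may couple them so that $Y_k^\ell\to Y_k$ for each $k$.

Fix $k_0$ and take the segment above $\bar d-d_0$ of the convex minorant of the points with $|k|\le k_0$. The constraint can be met with $B-1$ blocks at its ends and one block in between. Letting $\ell\to\infty$ and then $k_0\to\infty$ gives the upper bound.

For the lower bound we may assume that the limiting minorant is positive at $\theta$. A supporting line there has negative slope, since $Y_k\to0$ as $k\to\infty$. Lower this line by $\varepsilon$. It lies below $Y_k^\ell$ for bounded $k$ by convergence, and for large positive $k$ because it is negative there. For large negative $k$ it does so with probability close to one, because $\mathbb P(Y^\ell_{-k}\le k^2)\le k^{2\gamma}e^{-ck}$. Averaging over the blocks gives the bound. ∎

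## IV. Conclusions

For long blocks and an extensive number of mutations, under (A1) and (A2), the law of the largest fitness is controlled by the single parameter $B^2/\ln\ell$. When this parameter tends to zero, the fittest sequence has no repeated block and the Gumbel law holds. New distributions of the kind anticipated in [9] begin when it is of order one, where condensation occurs with probability $1-e^{-b^2}$. When it diverges, the limit is always (5). Strong correlations in this model thus lead to a second universal law.

The transition is not visible in the spacings between the best fitnesses, as long as $\ln B\le\ell^{o(1)}$. These keep the exponential statistics on which extreme value theories of adaptation rely [20].

The results are asymptotic, and the slow growth of $\ln\ell$ suggests sizeable corrections for realistic block lengths. We have not treated $\delta<1$ with $r\le r_c$, where the tangent condition in Lemma 1 fails, or power law and bounded parents at $r=1/2$.
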